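# Twin Motions of the Levitated Ball: When Oscillation Is Not Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression-based sensorless observers for the levitated ball need an excitation condition, which one usually tries to enforce by keeping the ball in motion. We ask whether motion is enough. For the standard unsaturated model it is not. Any two balls of different masses can oscillate periodically, at different heights and without touching the magnet, with exactly the same voltage and current. For known mass, there are periodic motions on which the excitation condition of the observer of Bobtsov et al. (2018a) fails for every choice of stable filters. We then prove that neither ambiguity occurs for a bounded, non-constant, contact-free motion whose current eventually stays above one third of its positive mean, or whose position is a finite sum of sinusoids. In particular, every transient that converges to a levitated equilibrium determines the mass. For noise-free data this yields a finite-time estimator of state and mass under positive current, and a local sensorless regulator for unknown mass that uses no probing signal.

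## 1 Introduction

Sensorless magnetic levitation recovers the position of the suspended body from the terminals of the coil. Linear designs go back at least to Vischer and Bleuler (1993). Maslen et al. (2006) showed that their robustness limits are relaxed along periodic trajectories, and high-frequency signals are used to estimate the gap in Glück et al. (2011) and Yi et al. (2018).

A nonlinear design without injection was given by Bobtsov et al. (2018a); see also Bobtsov et al. (2018b). It combines a parameter estimation-based observer (PEBO, Ortega et al., 2015) with dynamic regressor extension and mixing (DREM, Aranovskiy et al., 2017). The flux is written as a measured signal plus an unknown constant, which satisfies a polynomial regression. The observer converges if the mass is known and a determinant $\Delta$ is not square integrable. Its authors note that this condition is difficult to check and depends on the filters. Later designs assume interval excitation instead, for the ball (Ortega et al., 2024) and for general state-affine systems (Yi et al., 2026). In these works excitation remains a hypothesis on the regressor.

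We ask which motions of the ball can supply this excitation, and which of them also reveal the mass. The obstruction is a *twin*: a second solution of the model with the same voltage and current. A ball at rest has twins for elementary reasons. One might expect any sustained oscillation to remove them, especially a large one with many harmonics. For bounded, contact-free motions we prove the following.

- There are non-constant periodic motions with a twin of any prescribed mass (Proposition 1). If the masses differ, both balls are physical and no algorithm can tell them apart. If they are equal, the twin lies on the wrong side of the magnet, but it still forces $\Delta\in\mathcal L_2$.
- A non-constant motion has no physical twin and no twin of equal mass if its current asymptotically stays above one third of its positive mean (Proposition 2). A non-constant finite sum of sinusoids has no twin at all (Proposition 3).
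- Twins are the only obstruction. Under positive current and without a physical twin, state and mass are recovered in finite time (Proposition 4). For known mass and $C^1$ voltage, a modified DREM determinant is exciting exactly when there is no twin of equal mass (Proposition 5).

Indistinguishable trajectories were studied through their own differential equations by Ibarra-Rojas et al. (2004), for induction motors. Bernard and Praly (2021) analysed them for synchronous motors with unknown resistance, and recovered the unknowns from filtered polynomial equations. We borrow both points of view. We know of no earlier construction of periodic twins for the levitated ball, nor of a criterion that excludes them when the mass is unknown.

Section 2 states the problem, and Section 3 constructs and excludes twins. Sections 4 and 5 give the observers and the controller, and Section 6 concludes. The two longer proofs are in the appendices.

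**Notation.** $p:=d/dt$, and $\epsilon_t$ denotes an exponentially decaying term. $C$ is a positive constant that may change from line to line.

## 2 Model and Problem Formulation

We use the model of Bobtsov et al. (2018a), with flux $\lambda$, current $i$, voltage $u$, position $Y<c$, mass $m$, resistance $R$ and inductance $k/(c-Y)$. Setting

$$q:=c-Y,\qquad y:=ki,\qquad a:=\frac1{2km},$$

it reads

$$\dot\lambda=u-Ri,\qquad \ddot q=g-a\lambda^2,\qquad y=q\lambda. \tag{1}$$

The signals $u,i$ are measured and $c,k,R,g$ are known. Knowing $a$ is therefore the same as knowing the mass.

**Assumption A1.** The voltage is continuous on $[0,\infty)$, $q(t)>0$ for all $t\ge0$, and $q,\dot q,\lambda$ are bounded.

A *motion* is a solution of (1) that satisfies A1. It is *at rest* if $(q,\lambda)$ is constant. By A1, this happens as soon as $\lambda$ is constant.

**Definition.** A *twin* of a motion is a triple $(\bar q,\bar\lambda,\bar a)\ne(q,\lambda,a)$, with $\bar a>0$, that solves (1) on $[0,\infty)$ with the same $u$ and $i$. It is *physical* if $\bar q>0$, and *of equal mass* if $\bar a=a$. A twin is not required to be bounded.

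As in PEBO, we define

$$\dot\psi=u-Ri,\quad\psi(0)=0,\qquad\text{so that}\qquad\lambda=\psi+\eta,\quad\eta:=\lambda(0).$$

**Excitation Problem.** Decide whether a motion that is not at rest can have a twin. Give checkable conditions that exclude twins, and recover $\eta$ and $a$ under those conditions.

**Remark 1.** A ball at rest has the equal-mass twin $(-q,-\lambda,a)$. For each $\bar a\neq a$ it also has the physical twin $(q\sqrt{\bar a/a},\,\lambda\sqrt{a/\bar a},\,\bar a)$.

## 3 Twin Motions of the Levitated Ball

### 3.1 Equations of a pair of twins

**Lemma 1.** For any twin, $\delta:=\lambda-\bar\lambda$ is a nonzero constant, $\bar\lambda$ never vanishes, and $D:=q/\bar\lambda$ satisfies

$$\bar q-q=\delta D,\qquad \delta\ddot D=a\lambda^2-\bar a(\lambda-\delta)^2. \tag{2}$$

*Proof.* The first equation of (1) shows that $\delta$ is constant. Suppose $\delta=0$. Since $q$ is bounded, $\lambda\neq0$ on some interval. There $\bar q=q$, hence $\bar a=a$. Then $\bar q-q$ is affine in $t$ and vanishes identically, contrary to the definition.

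If $\bar\lambda(t)=0$, then $q(t)\lambda(t)=0$, which gives $\delta=0$ again. Finally, (2) follows from $\bar q\bar\lambda=q(\bar\lambda+\delta)$ and (1). ∎

The next lemma removes the input from the problem.

**Lemma 2.** Let $F>0$, $\kappa=\sqrt{a/F}$ and $\bar\kappa=\pm\sqrt{\bar a/F}$, with $\bar\kappa\ne\kappa$. Put

$$s:=\kappa+\bar\kappa,\qquad\sigma:=\frac{F-g}{F\kappa\bar\kappa}.$$

Given functions $E$ and $w$, define $U:=1+\kappa w$, $V:=1+\bar\kappa w$ and

$$\lambda=\frac U\kappa,\qquad\bar\lambda=\frac V{\bar\kappa},\qquad q=F\kappa EV,\qquad\bar q=F\bar\kappa EU. \tag{3}$$

Then $\lambda-\bar\lambda$ is a nonzero constant and $q\lambda=\bar q\bar\lambda=FEUV$. The two equations $\ddot q=g-a\lambda^2$ and $\ddot{\bar q}=g-\bar a\bar\lambda^2$ hold if and only if

$$\ddot E=-2w-sw^2,\qquad \frac{d^2}{dt^2}(Ew)=w^2-\sigma. \tag{4}$$

*Proof.* The first two claims are immediate. The matrix

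$$F\begin{bmatrix}\kappa&\kappa\bar\kappa\\ \bar\kappa&\kappa\bar\kappa\end{bmatrix}$$

is invertible and maps $(E,Ew)$ to $(q,\bar q)$. It maps the right-hand sides of (4) to $(g-FU^2,\,g-FV^2)=(g-a\lambda^2,\,g-\bar a\bar\lambda^2)$. ∎

### 3.2 Periodic motions with a twin

For $\sigma>0$, a rescaling leaves one parameter in (4). The following lemma is proved in Appendix A.

**Lemma 3.** There are absolute constants $\beta_0,M_2>0$ such that, for each $\beta\in[0,\beta_0]$, the system

$$\ddot S=-2\xi-\beta\xi^2,\qquad \frac{d^2}{dt^2}(S\xi)=\xi^2-1 \tag{5}$$

has a periodic solution with $\xi$ non-constant, $|\xi|\le M_2$ and $1\le S\le1+M_2^2$.

**Proposition 1.** Fix $a,\bar a,q_{\max}>0$. For every sufficiently small $\varepsilon>0$ there is a real-analytic, non-constant periodic motion with

$$i>0,\qquad\max q=q_{\max},\qquad\lambda=\sqrt{g/a}+O(\varepsilon),$$

which has a periodic twin with parameter $\bar a$. If $\bar a\ne a$, the twin is physical. If $\bar a=a$, it has $\bar q<0$. Moreover, $\min q\ge c_0\max q$ and $\min i\ge c_0\max i$ for an absolute constant $c_0>0$.

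*Proof.* In Lemma 2 take the plus sign if $\bar a\ne a$ and the minus sign otherwise. With the same sign, set $F=g\pm\varepsilon^2\sqrt{a\bar a}$. Then $\sigma=\varepsilon^2$, and $\beta:=s\varepsilon$ lies in $[0,\beta_0]$ for small $\varepsilon$. With $(S,\xi)$ from Lemma 3 and any $L>0$, the functions

$$w(t)=\varepsilon\,\xi(t/\sqrt L),\qquad E(t)=\varepsilon L\,S(t/\sqrt L)$$

solve (4). Define the two solutions by (3), with $i:=FEUV/k$ and $u:=\dot\lambda+Ri$.

Since $U,V=1+O(\varepsilon)$, the signs are as stated and $c_0=1/(2+2M_2^2)$ works. Choose $L$ so that $\max q=q_{\max}$. ∎

**Corollary 1.** Consider the motions of Proposition 1.

(i) If $\bar a\ne a$, no estimate of the position, flux or mass computed from $(u,i)$ converges to the true value for both balls.

(ii) Let $\bar a=a$. Suppose that $\mathcal Y$ and $\Delta$ are computed from $(u,i)$ and satisfy

$$\mathcal Y=\Delta\eta+\epsilon_t \tag{6}$$

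along every bounded solution of (1) with bounded input, whatever the sign of $q$. Then $\Delta$ decays exponentially along these motions.

*Proof.* By (2) and periodicity, $|\bar q-q|$ is bounded away from zero. The same is true of $|\bar\lambda-\lambda|$, and (i) follows. For (ii), subtract (6) for the twin from (6) for the motion to get $\Delta\delta=\epsilon_t$. ∎

**Remark 2.** The derivation of the regression in Bobtsov et al. (2018a) never uses the sign of $c-Y$. Hence (ii) applies to it for all stable filters. Along these motions their estimator $\dot{\hat\eta}=\gamma\Delta(\mathcal Y-\Delta\hat\eta)$ has a limit that is affine in $\hat\eta(0)$, with slope $\exp(-\gamma\int_0^\infty\Delta^2)>0$. It therefore finds $\eta$ from only one initial value. Likewise, the regression of Ortega et al. (2024, Section 4.3) holds for two different parameter vectors, so its regressor is not interval exciting.

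### 3.3 Motions without twins

The inequality in the next result involves only the measured current. The proof is in Appendix B.

**Proposition 2.** Consider a motion that is not at rest and satisfies

$$3\liminf_{t\to\infty}i(t)\ \ge\ \liminf_{T\to\infty}\frac1T\int_0^Ti(t)\,dt\ >\ 0. \tag{7}$$

Then it has no physical twin and no twin of equal mass.

**Remark 3.** Negative currents are covered by the symmetry $(\lambda,u,i)\mapsto-(\lambda,u,i)$. Up to this symmetry, (7) holds whenever the ball converges to a rest state with positive gap. Thus every regulation transient, however small, determines the mass, although its limit does not. By Proposition 1, the factor 3 cannot be replaced by an arbitrarily large number.

**Proposition 3.** Suppose that, on some time interval, $q$ is non-constant and equal to a constant plus a finite sum of sinusoids. Then the motion has no twin.

*Proof.* Suppose there is a twin. Extend the sum to an entire function, still denoted $q$, and let $\omega>0$ be its largest frequency. On a subinterval where $\lambda\ne0$, the functions

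$$\lambda=\pm\sqrt{(g-\ddot q)/a},\qquad D=\frac q{\lambda-\delta}$$

are analytic. Continue them into a half-plane $\operatorname{Im}t<-T$, with $T$ large, along a path that avoids the discrete set where $g-\ddot q\in\{0,a\delta^2\}$. The second identity in (2) persists.

As $\operatorname{Im}t\to-\infty$, the term $e^{\jmath\omega t}$ dominates $q$, uniformly in $\operatorname{Re}t$. Hence, for some $\Lambda\ne0$,

$$a\lambda^2\sim\omega^2q,\qquad\lambda\sim\Lambda e^{\jmath\omega t/2},\qquad D\sim a\lambda/\omega^2 .$$

Cauchy's estimates on unit discs allow differentiation, so $\ddot D\sim-a\lambda/4$. On the other hand, (2) says

$$\delta\ddot D=(a-\bar a)\lambda^2+2\bar a\delta\lambda-\bar a\delta^2 .$$

Since $|\lambda|\to\infty$, this forces $\bar a=a$ and then $2a=-a/4$, which is false. ∎

**Remark 4.** The ambiguous motions of Proposition 1 therefore have infinitely many harmonics and a deeply modulated current. A single sinusoid of any admissible amplitude is unambiguous.

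## 4 Observers for Motions without Twins

### 4.1 Regression model

We use the elimination of the speed from the appendix of Bobtsov et al. (2018a), arranged so that no decaying terms appear. Let $W:=\mu/(p+\mu)$, with $\mu>0$ and zero initial state. For trial values $(\theta,\alpha)$ of $(\eta,a)$, put $\ell:=\psi+\theta$, $f:=g-\alpha\ell^2$ and

$$
\begin{aligned}
\phi_1&:=W[\ell^2],&\zeta_1&:=W[\dot y\ell-y\dot\psi+f\phi_1/\mu],\\
\phi_2&:=W[\phi_1],&\zeta_2&:=W[\zeta_1+f\phi_2/\mu],
\end{aligned}
$$

$$P(t,\theta,\alpha):=\zeta_1\phi_2-\zeta_2\phi_1 .$$

This is a polynomial of degree at most six in $\theta$ and one in $\alpha$. Its $\theta^6$ coefficient tends to $\alpha/\mu$ as $t\to\infty$. All coefficients are generated by finitely many filters without differentiating $y$, because $\dot y\ell=p[y\ell]-y\dot\psi$ and $W[\dot h]=\mu(h-W[h]-h(0)e^{-\mu t})$.

Where $\phi_1\phi_2\neq0$, the ratios $v_j:=\zeta_j/\phi_j$ satisfy

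$$\dot v_1=f+\frac\mu{\phi_1}\big(\dot y\ell-y\dot\ell-v_1\ell^2\big),\qquad \dot v_2=f+\frac{\mu\phi_1}{\phi_2}(v_1-v_2). \tag{8}$$

Consider an interval on which $P=0$ and $\ell\phi_1\phi_2\ne0$. There $v_1=v_2$, so the second equation gives $\dot v_1=f$. The first then gives $p[y/\ell]=v_1$. Hence

$$p^2[y/\ell]=g-\alpha\ell^2. \tag{9}$$

**Lemma 4.** We have $P(\cdot,\eta,a)\equiv0$, and $P(\cdot,\bar\lambda(0),\bar a)\equiv0$ for every twin. If the motion is not at rest, no other $(\theta,\alpha)\in\mathbb R\times(0,\infty)$ makes $P$ vanish identically.

*Proof.* Let $(\bar q,\ell,\alpha)$ be any solution of (1) with the given $u,i$. For $j=1,2$ in turn, $\dot{\bar q}\phi_j$ and $\zeta_j$ solve the same linear equation with zero initial value. Hence $P\equiv0$.

Conversely, let $P(\cdot,\theta,\alpha)\equiv0$. The set $\{t>0:\ell(t)\ne0\}$ is nonempty because $\lambda$ is not constant. On it $\phi_1,\phi_2>0$, so (9) holds. If $\theta=\eta$, this gives $\alpha=a$.

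Let $\theta\neq\eta$. By (9), $y/\ell$ stays bounded near the finite endpoints of each component of this set. If $\ell$ vanished at such an endpoint, so would $y$ and $\lambda$, giving $\theta=\eta$. Thus $\ell$ never vanishes, and $(y/\ell,\ell,\alpha)$ is a twin. ∎

### 4.2 Estimation of the state and the mass

Fix $\rho>0$ and define

$$J(t,\theta,\alpha):=\int_0^te^{-\rho\tau}P(\tau,\theta,\alpha)^2\,d\tau .$$

This polynomial in $(\theta,\alpha)$ is stored in finitely many integrators. Let $(\hat\eta(t),\hat a(t))$ be any minimiser over $\theta>0$, $\alpha>0$.

**Proposition 4.** Consider a motion that is not at rest, with $i(t)>0$ for all $t\ge0$. The pair $(\eta,a)$ is the unique minimiser for all sufficiently large $t$ if and only if there is no physical twin. In that case, after a finite time,

$$m=\frac1{2k\hat a},\qquad\lambda=\psi+\hat\eta,\qquad q=\frac{ki}{\psi+\hat\eta},\qquad\dot q=v_1(t,\hat\eta,\hat a).$$

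In particular, this holds under (7) or the hypothesis of Proposition 3.

*Proof.* The minimum is zero and is attained at $(\eta,a)$. The minimisers at time $t>0$ are therefore the common zeros, in the positive quadrant, of the polynomials $P(\tau,\cdot,\cdot)$ with $\tau\le t$.

The spans of these polynomials increase with $t$ inside a finite-dimensional space, so they are constant after a finite time. From then on, by Lemma 4, the minimisers are $(\eta,a)$ and the pairs given by twins with $\bar\lambda(0)>0$. By Lemma 1 and $i>0$, these twins are exactly the physical ones. ∎

### 4.3 Parameter estimation via DREM for known mass

Corollary 1(ii) limits what a scalar regression of the form (6) can do. We now show that equal-mass twins are its only limitation. We extend the regression by multiplying it by powers of the unknown. For $j=0,\dots,4$ write

$$\theta^jP(t,\theta,a)=\varphi_j(t)^\top\Omega(\theta)-z_j(t),\qquad\Omega(\theta):=\operatorname{col}(\theta,\dots,\theta^{10}).$$

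In the manner of Kreisselmeier (1977), integrate from zero

$$\dot\Phi=e^{-\rho t}\sum_j\varphi_j\varphi_j^\top,\qquad\dot{\mathcal Z}=e^{-\rho t}\sum_j\varphi_jz_j .$$

Then $\mathcal Z=\Phi\,\Omega(\eta)$. Hence $\Delta:=\det\Phi$ and the first entry $\mathcal Y$ of $\operatorname{adj}(\Phi)\mathcal Z$ satisfy $\mathcal Y=\Delta\eta$.

**Proposition 5.** Consider a motion with $u\in C^1$. If it has a twin of equal mass, then $\Delta\equiv0$. Otherwise $\Delta$ is bounded away from zero after a finite time, and the solution of $\dot{\hat\eta}=\gamma\Delta(\mathcal Y-\Delta\hat\eta)$, $\gamma>0$, converges exponentially to $\eta$ from every initial value.

*Proof.* An equal-mass twin gives $\Phi\,[\Omega(\eta)-\Omega(\bar\lambda(0))]=0$, so $\Delta\equiv0$.

Suppose there is none. By Remark 1 the motion is not at rest. Let $\mathcal V$ be the real span of the polynomials $P(t,\theta,a)/(\theta-\eta)$, $t\ge0$. We claim that they have no common complex root. Lemma 4 excludes real roots other than $\eta$.

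*Non-real roots.* If $\theta\notin\mathbb R$, then $\ell$ is bounded away from zero, and neither $\phi_1$ nor $\phi_2$ vanishes on an interval. So (9) holds on a dense set, and then everywhere since $y/\ell\in C^2$. The function $y/\ell$ and its second derivative are bounded, hence so is its first derivative. Therefore $\ell^2$ has time average $g/a$, as does $\lambda^2$. But

$$\frac{\ell^2-\lambda^2}{\theta-\eta}=2\lambda+\theta-\eta$$

has a constant nonzero imaginary part, a contradiction.

*The root $\eta$.* Suppose $\partial_\theta P(\cdot,\eta,a)\equiv0$. For $t>0$ with $\lambda(t)\ne0$ we then have $\partial_\theta v_1=\partial_\theta v_2$ at $\theta=\eta$. Differentiating (8) in $\theta$ gives

$$p[\partial_\theta v_1]=-2a\lambda,\qquad\partial_\theta v_1=-p[q/\lambda].$$

So $p^2[q/|\lambda|]=2a|\lambda|$ wherever $\lambda\neq0$. Since $q>0$ and $q/|\lambda|$ cannot blow up in finite time, $\lambda$ never vanishes. As $\lambda$ is bounded and $\lambda^2$ has positive average, $\int_0^\infty|\lambda|=\infty$. Thus $q/|\lambda|\to\infty$ and $\lambda\to0$, which contradicts that average. The claim is proved.

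The space $\mathcal V$ contains a polynomial $Q_1$ of degree exactly five. It is not a finite union of proper subspaces, so by the claim it also contains a $Q_2$ coprime to $Q_1$. The map $(A,B)\mapsto AQ_1+BQ_2$ is injective on pairs of polynomials of degree at most four. By dimension, its range is all polynomials of degree at most nine.

Hence the polynomials $\theta^jP(t,\theta,a)$ span all polynomials of degree at most ten that vanish at $\eta$. Dropping the constant term is injective on this ten-dimensional space, so the vectors $\varphi_j(t)$ span $\mathbb R^{10}$. Thus $\Phi$ is positive definite after a finite time, and $\Delta$ is nondecreasing. The error equation $p[\hat\eta-\eta]=-\gamma\Delta^2(\hat\eta-\eta)$ gives the convergence. ∎

## 5 Sensorless Controller for Unknown Mass

Fix a desired gap $q_\star>0$ and a nominal value $a_0$. Let $I(\alpha):=q_\star\sqrt{g/\alpha}/k$ be the current that holds a ball with parameter $\alpha$ at $q_\star$. The linearisation of (1) at the nominal rest state has the transfer function

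$$\frac{p^2-\omega_0^2}{(k/q_\star)p^3+R(p^2-\omega_0^2)},\qquad\omega_0^2:=\frac{2g}{q_\star},$$

from $u$ to $i$. It has no cancellation and no zero at the origin. It is therefore internally stabilised by some strictly proper $K(p)$ with a pole at the origin. With a minimal realisation of $K$, we apply

$$u=K(p)[i_d-i].$$

On $[0,1)$ we take $i_d=I(a_0)$. On $[n,n+1)$, $n\ge1$, we take $i_d=I(a_n)$, where $a_n$ is the projection of $\hat a(n)$ onto $[a_0-\varepsilon,a_0+\varepsilon]$.

**Proposition 6.** There are $\varepsilon>0$ and a neighbourhood $\mathcal N$ of the nominal equilibrium of the plant and $K$ with the following property. If $|a-a_0|\le\varepsilon$, the initial state lies in $\mathcal N$, and $u(0)\neq Ri(0)$, then $q$ stays positive, $\hat a=a$ after a finite time, and $q\to q_\star$ exponentially.

*Proof.* Take a quadratic Lyapunov function of the nominal closed-loop linearisation. Let $\mathcal N$ be a sublevel set on which $q>0$, $\frac12I(a_0)\le i\le\frac32I(a_0)$, and the nominal vector field is strictly contracting in the associated norm.

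For small $\varepsilon$ and all admissible constant pairs $(a,i_d)$, the field is still contracting on $\mathcal N$ and points inwards on its boundary. Also, $\mathcal N$ contains the corresponding equilibrium, at which $i=i_d$ by the integral action. So $\mathcal N$ is invariant under any switching of $i_d$, and A1 and (7) hold.

The motion is not at rest, because $\dot\lambda(0)\ne0$. By Proposition 4, $i_d=I(a)$ after finitely many updates. The state then converges exponentially to the equilibrium with $i=I(a)$, where $q=q_\star$. ∎

**Remark 5.** The condition $u(0)\ne Ri(0)$ involves only measured signals and can be met by initialising $K$. It replaces the excitation hypothesis. We do not claim a uniform bound on the identification time.

## 6 Conclusions and Future Research

Sustained oscillation does not guarantee that the terminals of the coil reveal the levitated ball. Large, slow periodic motions can hide its mass from every algorithm, and its flux from every regression of the form (6) that ignores the sign of the gap. Moderate current ripple, finite sums of sinusoids and regulation transients never have this defect. Three questions remain.

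- The best factor in (7) is unknown. A coarse numerical integration of (5) with $\beta=0$, which is not a proof and is not used above, gives a minimum current of about one eighth of the mean.
- We do not know whether the periodic solution of (5) with $\beta=0$ is unique up to scaling and time shift.
- All results concern exact data. With noise, accuracy must deteriorate near motions that have a twin, including rest, and the open-loop integration of $\psi$ needs protection against drift.

## Appendix A. Proof of Lemma 3

We use topological shooting and reversibility, a classical method applied to a related equation by Hastings and Troy (1987).

Put $X:=S\xi$, so that (5) is an analytic second-order system in $(S,X)$ on $S>0$. For $M>1$ and $0\le\beta M<2$, start from

$$S=1,\qquad X=-M,\qquad\dot S=\dot X=0 .$$

Differentiation shows that

$$\dot S\dot X+\tfrac\beta2\dot X^2+S(1+\xi^2)+\beta X=1+M^2-\beta M. \tag{A.1}$$

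Both $\ddot S(0)$ and $\ddot X(0)$ are positive. Let $(0,\tau)$ be the maximal interval on which $\dot S>0$ and $\dot X>0$. There $S\ge1$ and $X\ge-M$, so (A.1) gives

$$S(1+\xi^2)\le1+M^2. \tag{A.2}$$

In particular $|\xi|\le M$, and the solution does not blow up on this interval.

If $\tau=\infty$, then $S$, $X$ and $\xi$ converge, and the limits of $\ddot S$ and $\ddot X$ must be zero. This requires $\xi^2=1$ and $\xi(2+\beta\xi)=0$ in the limit, which is impossible since $\beta<2$. So $\tau<\infty$, and $(M,\beta)$ is of exactly one of three types:

- type A: $\dot X(\tau)=0<\dot S(\tau)$;
- type B: $\dot S(\tau)=0<\dot X(\tau)$;
- type C: $\dot S(\tau)=\dot X(\tau)=0$.

*Types A and B are open.* In type A, suppose $\ddot X(\tau)=0$. Then $\xi^2=1$ and $X^{(3)}=2\xi\dot\xi=-2\dot S/S<0$ at $\tau$. This makes $\dot X<0$ just before $\tau$, a contradiction. In type B, $\ddot S(\tau)=0$ would give $\xi=0$ and $S^{(3)}=-2\dot X/S<0$ at $\tau$, with the same contradiction. Thus the zero at $\tau$ is simple in both cases. The zeros of $\dot S,\dot X$ at $t=0$ are also simple, so openness in $(M,\beta)$ follows from continuous dependence.

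*Type A occurs for $\beta=0$.* For the limiting value $M=1$ we have $\dot\xi(0)=0$ and $\ddot\xi(0)=2$. Hence, for a small $t_0>0$, $\ddot S>0$ on $[0,t_0]$ and $\dot X(t_0)<0$. These inequalities persist for some $M_1>1$, which is therefore of type A.

*Type B occurs for $\beta=0$.* Put $Z:=X/M$ and use the time $\sqrt M\,t$. Then

$$S''=-2Z/S,\qquad Z''=Z^2/S^2-M^{-2},$$

with $(S,Z)=(1,-1)$ and zero velocities initially. In the limit system, without the term $M^{-2}$, we have

$$S'Z'+Z^2/S=1,$$

and $Z'$ is positive and nondecreasing for positive times. If $S'$ stayed positive, $Z$ would grow at least linearly and $S$ at most linearly, because $S'\le1/Z'$. This contradicts $Z^2/S\le1$. So $S'$ has a first positive zero. There $Z^2/S=1$, so the zero is simple, and $Z'>0$. By continuous dependence, some large $M_2>M_1$ is of type B.

*Conclusion.* Choose $\beta_0\in(0,2/M_2)$ so small that $M_1$ and $M_2$ keep their types for $\beta\le\beta_0$. Since $[M_1,M_2]$ is connected, it contains an $M$ of type C.

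By uniqueness, the corresponding solution is even about both $0$ and $\tau$, so it has period $2\tau$. The bounds follow from (A.2). Finally, $\xi$ is not constant, since otherwise $\ddot X\equiv M^2-1>0$. ∎

## Appendix B. Proof of Proposition 2

Suppose there is a twin that is physical or of equal mass. By (7) and A1, there is $t_0$ after which $y,q,\lambda$ are bounded above and below by positive constants. By Lemma 1, $\bar q=y/\bar\lambda$ has constant sign for $t\ge t_0$. We use the following fact twice.

**(F)** A function with $\ddot h\le-1/(Ct^2)$ for large $t$ is unbounded.

Indeed, if $h$ were bounded, concavity would give $\dot h\to0$. Then $\dot h\ge1/(Ct)$, a contradiction.

**Step 1: the twin is bounded.** Since $\ddot{\bar q}=g-\bar ay^2/\bar q^2$, there is $L$ such that $\ddot{\bar q}\ge g/2$ whenever $|\bar q|\ge L$.

Suppose $\bar q$ is positive and unbounded. At some time $\bar q>L$ and $\dot{\bar q}>0$, so $\bar q\to\infty$. Also $\bar q\le Ct^2$ for large $t$. Hence $\bar\lambda\to0$ and $\bar\lambda\ge1/(Ct^2)$. Then $\lambda\to\delta>0$, and boundedness of $q$ forces $a\delta^2=g$. Therefore

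$$\ddot q=-a\bar\lambda(2\delta+\bar\lambda)\le-\frac1{Ct^2},$$

contrary to (F).

Suppose instead that $Q:=-\bar q>0$. Since $\bar\lambda$ is bounded, $|\ddot Q|\le C$. Positivity of $Q$ at all later times then implies $\dot Q\ge-\sqrt{2CQ}$. If $Q$ takes a value $Q_1>L$, it later returns to $L$ with $\dot Q\le-\sqrt{g(Q_1-L)}$, because $\ddot Q\le-g/2$ in between. Hence $Q_1\le L+2CL/g$.

So $\bar q$ is bounded, and $\bar\lambda$ is bounded away from zero. Since $\ddot{\bar q}$ is bounded, so is $\dot{\bar q}$.

**Step 2: averages.** Choose $T_n\to\infty$ along which the mean of $y$ tends to its lower limit and the distributions of $(\lambda,y)$ on $[t_0,T_n]$ converge weakly. Write $\langle\cdot\rangle$ for the limiting average. The derivative of a bounded function has zero average. With $y_-:=\liminf y$, condition (7) reads $3y_-\ge\langle y\rangle$.

We have $\langle a\lambda^2\rangle=g=\langle\bar a(\lambda-\delta)^2\rangle$. So there is $\lambda_0$ in the closure of $\lambda([t_0,\infty))$ with

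$$a\lambda_0^2=\bar a(\lambda_0-\delta)^2=:F .$$

Put $\kappa:=1/\lambda_0$, $\bar\kappa:=1/(\lambda_0-\delta)$, $w:=\lambda-\lambda_0$ and $E:=q/(F\kappa V)$. Then (3) and (4) hold. We have $E>0$ on $[0,\infty)$, and $E,U,V$ are bounded above and below by positive constants for $t\ge t_0$. An equal-mass twin has $s=0$, and a physical twin has $\kappa,\bar\kappa>0$.

The function $E^2\dot w=E\,p[Ew]-Ew\dot E$ is bounded, and (4) gives

$$p[E^2\dot w]=E\,(3w^2+sw^3-\sigma). \tag{B.1}$$

Averaging (4) and (B.1), and using $y=FEUV$, we obtain

$$\langle w^2\rangle=\sigma,\qquad\langle w\rangle=-\frac{s\sigma}2,\qquad\Big\langle y\,\frac{3w^2+sw^3-\sigma}{UV}\Big\rangle=0. \tag{B.2}$$

In particular $\sigma\ge0$. We treat three cases.

**Step 3: $\sigma=0$.** The function $X:=Ew$ is bounded and $\ddot X=w^2$. So $X$ is nonincreasing, $\dot X\to0$ and $\int_0^\infty w^2<\infty$. It follows that $X\to0$ and $X\ge0$.

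If $X(t_1)=0$ for some $t_1$, then $w\equiv0$ afterwards, and $E$ is affine and bounded, hence constant. This is an equilibrium of (4), which is a smooth system in $(E,X)$ for $E>0$. By backward uniqueness the motion is at rest, which was excluded.

Otherwise $X>0$ and $\ddot X\le CX^2$. Multiplying by $-\dot X$ and integrating over $[t,\infty)$ gives $\dot X^2\le CX^3$. So $X^{-1/2}$ has bounded derivative, and $w\ge1/(Ct^2)$ for large $t$. Then $\ddot E=-w(U+V)\le-1/(Ct^2)$, contrary to (F).

**Step 4: $\sigma>0$ and $s=0$.** Here

$$UV=\Big(1-\frac{\kappa^2\sigma}3\Big)-\frac{\kappa^2}3(3w^2-\sigma).$$

The last identity in (B.2) therefore gives

$$\langle y(3w^2-\sigma)\rangle=-\frac{\kappa^2}3\Big\langle y\,\frac{(3w^2-\sigma)^2}{UV}\Big\rangle<0 .$$

The inequality is strict because $\langle3w^2-\sigma\rangle=2\sigma\ne0$. Thus $3\sigma y_-\le3\langle yw^2\rangle<\sigma\langle y\rangle$, contrary to (7).

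**Step 5: $\sigma>0$ and $\kappa,\bar\kappa>0$.** Put

$$r:=\frac{U+V}2=1+\frac{sw}2,\qquad\nu:=1-\frac{s^2\sigma}4 .$$

By (B.2), $\langle r\rangle=\langle r^2\rangle=\nu$, so $0<\nu<1$. Moreover,

$$\frac{s^2}4(3w^2+sw^3-\sigma)=G(r):=2r^3-3r^2+\nu .$$

The roots of $G$ satisfy $-\frac12<b_0<0<b_1<1<b<\frac32$. Their sum is $\frac32$, so $b_1+b<2$. Define $H(r):=G(r)/r^2$ and $h:=(1-\nu)/\nu$.

*(a) Eventually $r\le b$.* If $r>b$ and $\dot r\ge0$ at some $t\ge t_0$, then (B.1) makes $r$ increase from then on and $E^2\dot w\to\infty$, which is impossible. So $\dot r<0$ whenever $r>b$. Since $\langle r\rangle<b$, the function $r$ enters $(0,b]$, and it then stays there.

*(b) $\langle yH\rangle\le0$.* We have $UV=r^2\chi(r)$, where

$$\chi(r):=1-\Big(\frac{\kappa-\bar\kappa}s\Big)^2\Big(\frac1r-1\Big)^2 .$$

So $\chi>0$ along the motion for $t\ge t_0$, and (B.2) says $\langle yH/\chi\rangle=0$.

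For $0<r\le b_1$ we have $H\ge0$ and $\chi(r)\le\chi(b_1)$. For $b_1\le r\le b$ we have $H\le0$ and $\chi(r)\ge\chi(b_1)$, because $b_1+b<2$ implies $1-1/b<1/b_1-1$. Hence

$$\langle yH\rangle=\Big\langle\frac{yH}\chi\,\big(\chi-\chi(b_1)\big)\Big\rangle\le0 .$$

*(c) $H\ge-h$.* The arithmetic–geometric mean inequality gives

$$H=r+r+\frac\nu{r^2}-3\ \ge\ -3(1-\nu^{1/3})=-\frac{3(1-\nu)}{1+\nu^{1/3}+\nu^{2/3}}\ \ge\ -h .$$

*(d) $\langle H\rangle>2h$.* From $G(b)=0$ we get

$$\nu=b^2(3-2b),\qquad1-\nu=(b-1)^2(2b+1),\qquad b-\nu=b(b-1)(2b-1).$$

Factor $H(r)=(b-r)\Gamma(r)$, where

$$\Gamma(r):=-2+\frac{3-2b}r+\frac{b(3-2b)}{r^2}$$

is convex for $r>0$. By (a), $b-r$ is a nonnegative weight. The mean of $r$ for this weight is

$$r_*:=\frac{\langle r(b-r)\rangle}{\langle b-r\rangle}=\frac{\nu(b-1)}{b-\nu}=\frac{b(3-2b)}{2b-1},$$

and

$$\Gamma(r_*)=\frac{2(b-1)(2b+1)}{b(3-2b)} .$$

Jensen's inequality yields

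$$\langle H\rangle\ge(b-\nu)\,\Gamma(r_*)=2b^2(2b-1)\,h>2h .$$

Combining (b), (c) and (d),

$$0\ \ge\ \langle y(H+h)\rangle-h\langle y\rangle\ \ge\ y_-\big(\langle H\rangle+h\big)-h\langle y\rangle\ >\ h\big(3y_--\langle y\rangle\big),$$

contrary to (7). All three cases are impossible, so no such twin exists. ∎
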